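# Sharp Local Rates For Dai-Yuan Conjugate Gradient Methods With Convex Damping And Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Cheng and Li damp the Dai-Yuan parameter by a multiple of $|r|$, where $r$ is the relative error of the line search. We allow any convex damping function $\varphi(r)\ge0$ with $\varphi(0)=0$, and all Wolfe steps with Armijo constant below $1/2$. We work in $n\ge2$ variables, near a minimizer where the Hessian is Lipschitz and positive definite and has simple eigenvalues. There we determine the worst-case rate up to a constant factor in the exponent. Convergence is always linear if and only if both one-sided derivatives of $\varphi$ at zero are nonzero, so the absolute value cannot be smoothed. The damping $\mu|r|^q$ with $q>1$ keeps sufficient descent and global convergence, but its worst-case error after $k$ steps is $\exp(-\Theta(k^{1/q}))$. In two variables we find the exact constant in this exponent.

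## 1 Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. A nonlinear conjugate gradient method looks for a minimizer of $f$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1}$$

where $g_k=g(x_k)$. With $f_k=f(x_k)$, the stepsize $\alpha_k>0$ is required to satisfy the Wolfe conditions

$$f_{k+1}\le f_k+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2}$$

Throughout, $0<\rho<\sigma<1$ and $\rho<1/2$. We call

$$r_k=\frac{g_{k+1}^Td_k}{|g_k^Td_k|}$$

the *error* of the line search. A Wolfe step is *strong* if $|r_k|\le\sigma$ and *exact* if $r_k=0$. Two parameters motivate this note:

$$\text{Dai-Yuan: }\ \beta_{k+1}^{DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}, \tag{3}$$

$$\text{Liu-Cheng-Li: }\ \beta_{k+1}^{LCL}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)+\mu|g_{k+1}^Td_k|}. \tag{4}$$

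In 1999, Dai and Yuan [2] proved that (3) gives $\liminf\|g_k\|=0$ under (2). In 2011, Liu, Cheng and Li [1] obtained the same conclusion for (4) with $\mu>1$, together with sufficient descent. Neither paper gives a rate.

The classical rate results restrict the line search. Crowder and Wolfe [4] and Powell [5] showed that, with exact searches and a wrong initial direction, convergence on a quadratic may be only linear. Powell [6] observed that the Fletcher-Reeves method, to which (3) and (4) reduce under exact searches, can keep its directions almost orthogonal to the gradient. Lenard [7] admits errors in the search but uses restarts. More recently, Das Gupta, Freund, Sun and Taylor [8] proved nonasymptotic bounds for exact searches, and Kuruzov, Dorofeev and Gasnikov [9] constructed slow, but linearly convergent, orbits of exact subspace methods. For the DFP quasi-Newton method, strong Wolfe steps can even prevent convergence on a uniformly convex function [10].

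These results do not tell us whether the form of the extra term in (4) matters. To decide this, we study the family

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)+\varphi(r_k)|g_k^Td_k|}, \tag{5}$$

where $\varphi:R\to[0,\infty)$ is convex and $\varphi(0)=0$. The choices $\varphi=0$ and $\varphi(r)=\mu|r|$ give (3) and (4). Put

$$w_k=\sup_{|r|<1}\frac{|r|}{\varphi(r)+1/k},\qquad \Phi_k=\sum_{j=1}^k\frac1{1+w_j}. \tag{6}$$

Near a minimizer with a Lipschitz, positive definite Hessian, we show that all Wolfe steps reduce the error in $f$ at least as fast as $e^{-c\Phi_k}$. Our main result is the matching lower bound $e^{-C\Phi_k}$ for suitable strong Wolfe steps. It holds for every such function whose Hessian at the minimizer has $n\ge2$ simple eigenvalues. The constants $c$ and $C$ are independent of $\varphi$. In two variables we then compute the exact constant for $\varphi(r)=\mu|r|^q$ with $q>1$. We also compute the exact polynomial rate of the Dai-Yuan method in two variables under strong Wolfe steps with $\sigma<1-2\rho$. We know of no earlier matching bounds for these methods under Wolfe searches.

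The proofs use the norm recursion of [2], a quantity whose vanishing in the linear conjugate gradient method is equivalent to an identity of Hestenes and Stiefel [3, Theorem 6:3], and Joachimsthal's classical integral for geodesics on an ellipsoid. Our contribution is to determine how fast line search errors can make the Hestenes-Stiefel quantity grow.

## 2 Damped Algorithms and Convergence

A *run* is an infinite sequence generated by (1), (2) and (5), with all gradients nonzero. It is *strong* if all its steps are strong. When discussing one step, we omit the index $k$ and write $+$ for $k+1$. Let

$$u=\frac d{|g^Td|},\quad S=\|u\|^2,\quad G=\|g\|^2,\quad \lambda=\frac1{1+\varphi(r)},\quad s=\lambda r.$$

LEMMA 1. All directions are descent directions, so that $g^Tu=-1$ and $g_+^Tu=r$. Moreover, $g_+^Td_+=-G_+/(1+s)$ and

$$u_+=\lambda u-(1+s)\frac{g_+}{G_+},\qquad S_+=\lambda^2S+\frac{1-s^2}{G_+}. \tag{7}$$

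PROOF. Assume $g^Td<0$, which holds for $k=1$. By (2), $r\ge-\sigma$, so $1+s>0$. The denominator in (5) equals $|g^Td|(1+s)/\lambda$. Hence $d_+=-g_++\lambda G_+u/(1+s)$ and $g_+^Td_+=-G_+/(1+s)<0$. Dividing gives $u_+$, and squaring gives $S_+$. □

We remark that the conclusions of [1] hold for a large part of the family. Under the assumptions of [1], we have $\sum1/S_k<\infty$ by [1, Lemma 2]. Since $S_+\le S+1/G_+$, this forces $\liminf\|g_k\|=0$ for every $\varphi$, as in [2]. If $\varphi$ is positive somewhere on $(0,\infty)$, then $s$ is bounded above by convexity, and sufficient descent follows.

From now on, $f$ has a local minimizer $x^*$, its Hessian is Lipschitz near $x^*$, and $A=\nabla^2f(x^*)$ is positive definite. After translating and scaling, $x^*=0$, $f(0)=0$, and the extreme eigenvalues of $A$ are $1$ and $\kappa$. Fix a ball about $0$ on which the Hessian is Lipschitz and has eigenvalues at least $1/2$. Let $U$ be a small sublevel set of $f$ in this ball, to be shrunk finitely many times. In Sections 2 and 3, the set $U$, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $f,\rho,\sigma$.

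Define $\tau_0=\min\{\sigma,\frac12-\rho\}$ and

$$F=2f(x),\quad W=FS,\quad I=W+x^Tu,\quad a=\frac S{u^TAu},\quad b=\frac FG.$$

In $U$, the numbers $F$, $G$ and $\|x\|^2$ are comparable, and $GS\ge1$. Therefore

$$c\le a,b\le C,\qquad W\ge c,\qquad |I-W|\le C\sqrt W. \tag{8}$$

A large $W$ means that $d$ is almost orthogonal to $g$. The Hestenes-Stiefel quantity is $I$.

LEMMA 2. Every Wolfe step within $U$ satisfies $|r|\le\max\{\sigma,1-\rho\}$ and

$$1-\frac{F_+}F=\frac{(1-r^2)(a+O(\sqrt F))}W. \tag{9}$$

If $g_+\ne0$, then also

$$W_+=\lambda^2\big(W-(1-r^2)a\big)+(1-s^2)b_++O(\sqrt F), \tag{10}$$

$$I_+=I+\Gamma+O(\sqrt F),\qquad \Gamma:=\lambda r\big[(1+r)a-(1+s)b_+\big]-(1-\lambda)(I+\lambda F_+S). \tag{11}$$

For quadratic $f$ the remainders vanish. Finally, from any iterate in $U$, each error $r\in[-\tau_0,\tau_0]$ is produced by a strong Wolfe step within $U$.

PROOF. Write $x_+=x+tu$. Since $f_+\le f$, strong convexity gives $tS\le4$. Thus $\|tu\|\le4/\|u\|\le4\|g\|=O(\sqrt F)$. Taylor's formula for $(g_+-g)^Tu=1+r$ and the trapezoidal rule give

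$$tS=(1+r)a+O(\sqrt F),\qquad F-F_+=t\big(1-r+O(\sqrt F)\big). \tag{12}$$

By (2), $-\sigma\le r\le1-2\rho+O(\sqrt F)$. This gives the bound on $r$, and (9) follows from (12). We also obtain

$$F_+S=W-(1-r^2)a+O(\sqrt F),\qquad F_+S+x_+^Tu=I+r(1+r)a+O(\sqrt F).$$

Since $x_+^Tg_+=F_+(1+O(\sqrt F))$, formula (7) yields

$$W_+=\lambda^2F_+S+(1-s^2)b_+,\qquad x_+^Tu_+=\lambda x_+^Tu-(1+s)b_++O(\sqrt F).$$

These four relations imply (10) and (11).

For the last claim, the slope $g(x+tu)^Tu$ starts at $-1$ and grows at a rate of at least $S/2$ inside the ball. It therefore reaches $r$ with $tS\le4$, before the ray leaves the ball. Then (12) holds and implies (2), because $1-r>2\rho$ with a fixed margin. □

Two consequences will be used repeatedly:

$$W_+\le\lambda^2W+C,\qquad \sqrt F\le CW\big(\sqrt F-\sqrt{F_+}\big). \tag{13}$$

Let

$$\mu_0=\inf_{r\ne0}\frac{\varphi(r)}{|r|}=\min\{\varphi'_+(0),-\varphi'_-(0)\}.$$

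By (6), $w_k$ increases to $1/\mu_0\in(0,\infty]$, while $w_k/k$ is nonincreasing and at most $1$. Hence $\Phi_k\to\infty$ and $\Phi_k/k\to\mu_0/(1+\mu_0)$.

THEOREM 1 (Upper bound). Every run contained in $U$ satisfies

$$f_{k+1}\le f_1e^{-c\Phi_k},\qquad k\ge1.$$

Every run converging to $x^*$ satisfies such a bound with a constant that may depend on the run.

PROOF. Suppose $x_j\in U$ for $j\ge k_0$. Fix $k\ge k_0$ and let $W^*=\max_{k_0\le j\le k}W_j$. Since $\lambda\varphi(r)=1-\lambda$, definition (6) gives $\lambda|r|\le(1-\lambda)w_k+w_k/k$ at every step within $U$. By (11), $I_+\le\lambda I+C_0\lambda|r|+C\sqrt F$ for a constant $C_0$. Therefore

$$I_+-C_0w_k\le\lambda(I-C_0w_k)+C_0w_k/k+C\sqrt F.$$

Take positive parts, sum, and use (13). For $k_0\le j\le k$ this gives

$$I_j\le|I_{k_0}|+2C_0w_k+C\sqrt{F_{k_0}}\,W^*.$$

By (8), $W_j\le2I_j+C$. If $U$ is small, the term containing $W^*$ can be absorbed, and so $W_k\le C(1+W_{k_0}+w_k)$. By (9), $F_{k+1}\le F_ke^{-c/W_k}$.

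When $k_0=1$ we have $W_1=b_1\le C$, which proves the first assertion. The second follows because each of the finitely many steps before $k_0$ strictly decreases $f$. □

## 3 Slow Runs

By (9), a run is slow when $W$ is large. We first make $W$ exceed a given constant, starting from $d_1=-g_1$. We then make it grow like $w_k$.

LEMMA 3. Let $\kappa>1$ and $K>0$. There is $\mu_*=\mu_*(\kappa,K)>0$ with the following property. If $\mu_0<\mu_*$, then every neighborhood of $0$ contains a finite sequence generated by (1), (2) and (5), with nonzero gradients and $|r_k|\le\tau_0$, at whose last point $W>K$.

PROOF. First let $f=\frac12x^TAx$ with $A=\mathrm{diag}(1,\kappa)$. Here $|I-W|\le\sqrt W$, so after enlarging $K$ it suffices to reach $I>K$. The scaling $(x,u)\mapsto(\theta x,u/\theta)$ preserves $a,b,W,I$. Up to this scaling, the pairs with $g^Tu=-1$ and $0\le I\le K$ form a compact set $\mathcal C$, on which $W\le2K+1$.

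No pair in $\mathcal C$ has $a=b=\kappa^{-1/2}$. Indeed, up to scaling and signs of coordinates, such a pair would be $g=(1,\kappa^{1/4})$, $u=-\frac12(1,\kappa^{-1/4})$. For this pair, $I=-\frac14(1-\kappa^{-1/2})^2<0$. Put $D(z)=z-1/(\kappa z)$. By compactness, there is $\gamma_0\in(0,1-1/\kappa)$ such that

$$|D(a)|+|D(b)|\ge8\gamma_0\quad\text{on }\mathcal C.$$

Now take exact steps from a pair with $0<I\le K$. An exact step reaches $0$ only if $u=-x/F$, which gives $I=0$. By (11), exact steps preserve $I$, so they continue forever. Since $g_+\perp u$ in the plane, we have $b_+=1/(\kappa a)$. Hence

$$W_{k+1}=W_k-D(a_k),\qquad |D(a_k)|+|D(a_{k+1})|\ge8\gamma_0.$$

The partial sums of $D(a_k)$ are thus bounded, while the averages of $|D(a_k)|$ have lower limit at least $4\gamma_0$. It follows that each of $D(a_k)>\gamma_0$ and $D(a_k)<-\gamma_0$ occurs infinitely often.

Set $\mu_*=\gamma_0/(12K+4)$. If $\mu_0<\mu_*$, there is a sign $\epsilon$ such that $\varphi(r)\le\mu_*|r|$ for all small $r$ of that sign. Consider a pair in $\mathcal C$ with $\epsilon D(a)>\gamma_0$ whose exact step does not reach $0$. As $r\to0$, the bracket in (11) tends to $D(a)$. For small $r$ of sign $\epsilon$, therefore,

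$$I_+-I\ge\big(\gamma_0/2-\mu_*(3K+1)\big)|r|=\gamma_0|r|/4. \tag{14}$$

Choose $g_1$ near, but not on, a coordinate axis, so that $\epsilon D(a_1)>\gamma_0$. Since $I_1=0$, one step of type (14) gives $I_2>0$. On the compact set $\mathcal C\cap\{I\ge I_2\}$ the bracket converges uniformly, so a single small $r\ne0$ serves in (14). Use this error whenever $\epsilon D(a_k)>\gamma_0$, and take exact steps otherwise. After finitely many steps, $I>K$.

For general $f$, place this finite sequence in a plane spanned by eigenvectors of $A$ for $1$ and $\kappa$. Apply the same errors to $f(\theta x)/\theta^2$, from the same initial point. As $\theta\to0$, these functions tend to $\frac12x^TAx$ in $C^2$ on bounded sets. Each stepsize is a simple root of the equation prescribing its error, so the finitely many iterates and directions converge too. Multiplying the iterates by $\theta$ gives the required sequence for $f$. □

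The next lemma removes the remainder in (11).

LEMMA 4. There are constants $C_1,K_0$ such that $J=(1-C_1\sqrt F)I$ has the following properties in $U$. If $W\ge K_0$, then $W/2\le J\le2W$ and $F_+\ge F/2$. If also $\Gamma\ge0$, then $J_+\ge J+\Gamma/2$. In particular, if $K\ge K_0$, if $W\ge4K$ at some iterate, and if $\Gamma\ge0$ from then on, then $W\ge K$ from then on.

PROOF. By (8) and (9), we may choose $K_0$ so that $W\ge K_0$ implies $C\sqrt W\le W/4$ in (8) and $F_+\ge F/2$. Given $C_1$, shrink $U$ so that $C_1\sqrt F\le1/3$. The bounds on $J$ follow. If $\Gamma\ge0$, then (11) and (13) give

$$J_+-J=(1-C_1\sqrt{F_+})(I_+-I)+C_1I(\sqrt F-\sqrt{F_+})\ge\Gamma/2+(cC_1-C)\sqrt F.$$

Take $C_1\ge C/c$. For the last assertion, $J\ge2K$ persists by induction, since $W<K$ would give $J<2K$ by (8). □

We now describe the motion when $W$ is large. Put

$$h=W^{-1/2},\qquad v=g/\sqrt F,\qquad e=u/\|u\|.$$

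Then $a=1/(e^TAe)$, $b=1/\|v\|^2$, $v^Te=-h$ and $v^TA^{-1}v=1+O(\sqrt F)$. In one-step formulas, $o(\cdot)$ refers to $W\to\infty$ and $F\to0$, uniformly over steps on which $\varphi(r)$ has a fixed bound.

By (9), $F_+/F=1+O(h^2)$. Also $g_+-g=t(A+O(\sqrt F))u$ and $(1+s)/\lambda=1+r+\varphi(r)$. Thus (7) and (12) give

$$v_+=v+h(1+r)\,aAe+o(h),\qquad e_+=e-h\big(1+r+\varphi(r)\big)\,bv+o(h). \tag{15}$$

When $\varphi(r)$ is small, this is an approximate Euler step for the system

$$v'=aAe,\qquad e'=-bv. \tag{16}$$

The system preserves the compact set $\mathcal M=\{v^TA^{-1}v=1,\ \|e\|=1,\ v^Te=0\}$. On $\mathcal M$, the point $A^{-1}v$ traces a geodesic of the ellipsoid $x^TAx=1$.

LEMMA 5. Let $n\ge2$ and let the eigenvalues of $A$ be simple. There are $T>0$ and $\gamma\in(0,1)$ such that, for every solution of (16) in $\mathcal M$ and each sign $\epsilon$, we have $\epsilon(a-b)\ge2\gamma$ on some subinterval of $[0,T]$ of length $\gamma$.

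PROOF. Differentiation gives

$$(e^TA^{-1}v)'=a-b,\qquad (ab)'=0.$$

The second relation is Joachimsthal's integral. Suppose that $\epsilon(a-b)\le0$ at all positive times on some solution. Then $e^TA^{-1}v$ is monotone and bounded, so it is constant on the $\omega$-limit set. That set is nonempty and invariant. On a solution in it, $a=b$, and both are constant because $ab$ is.

Hence $e''=-a^2Ae$ on this solution. In an eigenbasis, $e_i(\theta)=c_i\cos(\omega_i\theta+\delta_i)$ with distinct $\omega_i>0$. The nonconstant part of $\|e\|^2$ is $\frac12\sum c_i^2\cos(2\omega_i\theta+2\delta_i)$. It vanishes identically only if every $c_i$ is zero, which contradicts $\|e\|=1$.

Thus every solution has $\epsilon(a-b)>0$ at some positive time. Continuous dependence and compactness of $\mathcal M$ give uniform $T$ and $\gamma$. □

LEMMA 6. Under the assumptions of Lemma 5, there is a constant $K_1\ge K_0$ with the following property. Let $0<|\bar r|\le\tau_0$, and take steps in $U$ by the rule

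$$r_k=\begin{cases}\bar r&\text{if }(a_k-b_k)\,\mathrm{sgn}\,\bar r\ge\gamma,\\0&\text{otherwise,}\end{cases} \tag{17}$$

as long as $W_k\ge K_1$ and $W_k\varphi(\bar r)\le\gamma|\bar r|/36$. Then each step with error $\bar r$ has $\Gamma\ge\gamma|\bar r|/4$. Moreover, any block of $\lceil3T\sqrt{W_k}\rceil$ consecutive steps of the rule, beginning at $k$, contains at least $\gamma\sqrt{W_k}/2$ steps with error $\bar r$.

PROOF. We have $1-\lambda\le\varphi(\bar r)\le1/W$, and $b_+=b+o(1)$ by (15). The bracket in (11) therefore equals $(1+r)(a-b)+o(1)$. Since $|\bar r|\le1/2$, a step with error $\bar r$ satisfies

$$\Gamma\ge\gamma|\bar r|/3-3W\varphi(\bar r)\ge\gamma|\bar r|/4,$$

provided $K_1$ is large and $U$ is small.

By (10), $|W_+-W|\le C$ on these steps. So $h_j=h_k(1+o(1))$ throughout the block. By (15), the block is an Euler scheme for (16) with $O(1/h_k)$ steps, time increments $h_j(1+r_j)\in[h_j/2,3h_j/2]$, and local errors $o(h_k)$. It begins within $o(1)$ of $\mathcal M$ and covers $[0,T]$. By Gronwall's inequality, it stays within $o(1)$ of a solution in $\mathcal M$. The interval supplied by Lemma 5 contains at least $\gamma/(2h_k)$ mesh points, and (17) selects $\bar r$ at each of them. □

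THEOREM 2 (Lower bound). Suppose that $n\ge2$ and the eigenvalues of $A$ are simple, or that $f$ is quadratic and $\kappa>1$. There is a constant $C$, independent of $\varphi$, such that every neighborhood of $x^*$ contains a strong run converging to $x^*$ with

$$f_{k+1}\ge e^{-C\Phi_k}\quad\text{for all large }k.$$

PROOF. The quadratic case reduces to the other one by restriction to a plane spanned by eigenvectors for $1$ and $\kappa$. All runs below lie in $U$, so they converge by Theorem 1. Let $\mu_*=\mu_*(\kappa,4K_1)$.

Suppose first that $\mu_0\ge\mu_*$. Then $\Phi_k\ge ck$. Take $r_k=\tau_0$ for all $k$. From $g_+^Tu=\tau_0$ we get $F_+S\ge c$. Since $W\le F_+S+C$, the ratio $F_+/F=F_+S/W$ is bounded below by a positive constant. This proves the claim in this case.

Now suppose that $\mu_0<\mu_*$. Use Lemma 3 to reach $W>4K_1$, and take exact steps until the index is a large number $m_0$. For $m=m_0,2m_0,4m_0,\dots$, choose the steps $m\le k<2m$ as follows.

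Pick $r'\in(-1,1)$ with $|r'|\ge\frac12w_m(\varphi(r')+1/m)$, and put $\bar r=\tau_0r'$. By convexity,

$$w_m\varphi(\bar r)\le2|\bar r|,\qquad m|\bar r|\ge\tau_0w_m/2. \tag{18}$$

Apply (17) as long as $W_k\le\gamma w_m/72$. If this inequality fails, take exact steps up to index $2m$. Exact steps have $\Gamma=0$. By (18) and Lemmas 4 and 6, induction shows that $\Gamma\ge0$ and $W\ge K_1$ at all these steps, and that $J$ never decreases.

We claim that $J_{2m}\ge cw_m$. If $W_k>\gamma w_m/72$ for some $m\le k<2m$, this follows from $J\ge W/2$. Otherwise $W_k\le m$ throughout. The $m$ steps then split into blocks as in Lemma 6 and a remainder of length $O(\sqrt m)$. At least $cm$ steps have error $\bar r$, and each raises $J$ by at least $\gamma|\bar r|/8$. The claim now follows from (18).

For $2m\le k<4m$ we conclude that $W_k\ge J_{2m}/2\ge cw_k$, because $w_k\le4w_m$. Together with $W_k\ge K_1$, formula (9) gives

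$$\log\frac{F_k}{F_{k+1}}\le\frac C{W_k}\le\frac{C'}{1+w_k},\qquad k\ge2m_0.$$

Sum over $k$. The initial steps are absorbed because $\Phi_k\to\infty$. □

COROLLARY 1. Under the assumptions of Theorem 2, all runs converging to $x^*$ converge R-linearly if and only if $\varphi'_-(0)<0<\varphi'_+(0)$. In particular, this property fails whenever $\varphi$ is differentiable at $0$.

PROOF. Combine Theorems 1 and 2 with $\Phi_k/k\to\mu_0/(1+\mu_0)$. □

Some assumption on the eigenvalues is needed. For $f=\frac12\|x\|^2$ the iterates are collinear and $f_{k+1}=r_k^2f_k$, whatever $\varphi$ is.

## 4 Exact Rates in Two Variables

In this section $n=2$ and $A=\mathrm{diag}(1,\kappa)$ with $\kappa>1$. The function $f$ need not be quadratic, and constants may now depend on $\varphi$. For a continuous $2\pi$-periodic function $\chi$, define

$$H(\psi)=\cos^2\psi+\kappa\sin^2\psi,\qquad \langle\chi\rangle=\frac{\int_0^{2\pi}\chi H^{-1/2}\,d\psi}{\int_0^{2\pi}H^{-1/2}\,d\psi}.$$

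Put $\bar a=1/H$ and $\bar b=H/\kappa$. If $e=(\cos\psi,\sin\psi)$, then $a=\bar a(\psi)$ and $b=\bar b(\psi)+o(1)$, because $v^Te=-h$. Also $\langle\bar a\rangle=\langle\bar b\rangle$, since $(\bar a-\bar b)H^{-1/2}$ is the derivative of $(1-1/\kappa)H^{-1/2}\sin\psi\cos\psi$.

The next lemma is the usual corrector construction from the method of averaging.

LEMMA 7. If $\langle\chi\rangle=0$, there is a bounded function $X$ of $(v,e)$ such that

$$X_+-X=h\big[(1+r+\varphi(r))\chi(\psi)+o(1)\big].$$

PROOF. Let $\epsilon$ be the sign of $\det(e,-v)$. This determinant has absolute value $b^{-1/2}+o(1)$. By (15), for large $W$ and small $F$ we have $\epsilon_+=\epsilon$ and

$$\psi_+-\psi=\epsilon h(1+r+\varphi(r))\,\bar b(\psi)^{1/2}+o(h).$$

Take $X=\epsilon\int_0^\psi\chi\bar b^{-1/2}$. This is periodic in $\psi$ because $\langle\chi\rangle=0$. □

We treat the undamped method first. Let $p=p(\kappa,\sigma)$ be the positive root of

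$$\sigma\big\langle|p\bar b-(p+1)\bar a|\big\rangle=\langle\bar a\rangle. \tag{19}$$

The left side is convex in $p$, is smaller than the right side at $p=0$, and tends to infinity. So the root exists and is unique.

THEOREM 3 (Dai-Yuan method). Let $\varphi=0$ and $\sigma<1-2\rho$. Every strong run converging to $x^*$ satisfies $f_k\le k^{-p+o(1)}$. Every neighborhood of $x^*$ contains a strong run with $f_k=k^{-p+o(1)}$.

PROOF. By the argument of Lemma 2, every $|r|\le\sigma$ is admissible when $U$ is small. Put $z=p\bar b-(p+1)\bar a$ and $\chi=z+\sigma|z|$. By (19), $\langle\chi\rangle=0$. Formulas (9) and (10) give

$$\log\frac{F_+W_+^p}{FW^p}=\frac{(1+r)(1-r)z(\psi)+o(1)}W\le\frac{(1+r)\chi(\psi)+o(1)}W,$$

with equality when $r=-\sigma\,\mathrm{sgn}\,z(\psi)$. Take $X$ from Lemma 7 and put $Q=\log(FW^p)-hX$. Since $|W_+-W|\le C$, we have $h_+-h=O(h^3)$. Thus

$$Q_+-Q\le o(1)/W, \tag{20}$$

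again with equality for that choice of $r$. By (9), $\log(F_+/F)\le-c/W$.

Fix $\eta\in(0,1)$. By (20), $Q+\eta\log F$ does not increase when $W$ exceeds some $K(\eta)$ and $F$ is small. Whenever $W$ crosses $K(\eta)$ from below, it lands below $K(\eta)+C$. Hence $F^{1+\eta}W^p$ is bounded along any strong run converging to $x^*$. With $\nu=(1+\eta)/p$, formula (9) gives $F_+\le F(1-c'F^\nu)$ for some $c'>0$. So $F^{-\nu}$ grows at least linearly, which proves the upper bound.

For the lower bound, use Lemma 3 to make $W$ large and $F$ small. Then always take $r=-\sigma\,\mathrm{sgn}\,z(\psi)$. Now $Q-\eta\log F$ does not decrease while $W\ge K(\eta)$ and $F$ is small. With $\eta=1/2$, this shows that $W$ stays above $K(1/2)$ if it starts high enough. It also shows that $W\to\infty$, since $F\to0$ by Theorem 1.

Consequently $F^{1-\eta}W^p$ is bounded away from zero for every $\eta\in(0,1)$. By (9), $F^{-(1-\eta)/p}$ grows at most linearly. □

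We remark that $p\to(1-\sigma)/(2\sigma)$ as $\kappa\to\infty$. Indeed, $\bar a\bar b=1/\kappa$ gives

$$0\le p\bar b+(p+1)\bar a-|z|\le2(p+1)\kappa^{-1/2},$$

while $\langle\bar a\rangle=\langle\bar b\rangle$ is of order $1/\log\kappa$.

We turn to power damping. For $K\ge1$, put $\zeta_j=\min\{1,\max\{0,W_j/K-1\}\}$. This cutoff is $0$ when $W_j\le K$ and $1$ when $W_j\ge2K$.

LEMMA 8. Let $\varphi(r)=\mu|r|^q$ with $\mu>0$ and $q>1$, and let $\chi$ be continuous and $2\pi$-periodic. There is a function $\eta(K)$, tending to $0$ as $K\to\infty$, such that every run converging to $x^*$ satisfies

$$\limsup_{k\to\infty}\frac1k\Big(\sum_{j\le k}\zeta_j|r_j|+\Big|\sum_{j\le k}\zeta_j\big(\chi(\psi_j)-\langle\chi\rangle\big)\Big|\Big)\le\eta(K).$$

PROOF. We may ignore the finitely many steps outside $U$. By (13),

$$\log\frac{W_++K}{W+K}\le\frac{C-(1-\lambda^2)W}{W+K}\le\frac CK-c\,\zeta|r|^q.$$

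Summing gives $\sum_{j\le k}\zeta_j|r_j|^q\le Ck/K+O(1)$. Hölder's inequality then bounds the first sum as required.

Next, $V=\zeta\sqrt W$ is a nondecreasing function of $W$ with Lipschitz constant at most $2/\sqrt K$. Hence $V_+-V\le C/\sqrt K$. Since $V\ge0$, both $V_k$ and $\sum_{j\le k}|V_{j+1}-V_j|$ are at most $Ck/\sqrt K+O(1)$. Lemma 7, applied to $\chi-\langle\chi\rangle$, gives

$$\zeta\big(\chi(\psi)-\langle\chi\rangle\big)=V(X_+-X)+O(\zeta|r|)+\zeta\,o(1).$$

Sum the first term by parts and use the boundedness of $X$. The second term has already been estimated. The third vanishes unless $W\ge K$, so it is uniformly small for large $K$ once $F$ is small. □

THEOREM 4 (Power damping). Let $\varphi(r)=\mu|r|^q$ with $\mu>0$ and $q>1$. Put $\ell=q/(q-1)$ and

$$\Lambda=\frac{q\,(2q\mu)^{1/q}\,\langle\bar a\rangle}{\big\langle|\bar a-\bar b|^\ell\big\rangle^{1/\ell}}.$$

Every run converging to $x^*$ satisfies $f_k\le\exp(-(\Lambda+o(1))k^{1/q})$. Every neighborhood of $x^*$ contains a strong run with $f_k=\exp(-(\Lambda+o(1))k^{1/q})$.

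PROOF. Write $\Delta=\bar a-\bar b$ and $\omega=(2q\mu)^{-1/q}\langle|\Delta|^\ell\rangle^{1/\ell}$, so that $\Lambda=q\langle\bar a\rangle/\omega$.

*Step 1: one step.* For large $W$, (11) gives $\Gamma\le C|r|-c|r|^qW$. Thus $\Gamma<0$ unless $|r|=O(W^{1-\ell})$. In this range,

$$\Gamma=r\Delta(\psi)-2\mu|r|^qI+o(I^{1-\ell}).$$

The sum of the first two terms is largest at

$$r^*=\mathrm{sgn}(\Delta)\left(\frac{|\Delta|}{2q\mu I}\right)^{\ell-1},$$

where it equals $\ell^{-1}|\Delta|^\ell(2q\mu I)^{1-\ell}$.

Here $w_k$ is of order $k^{1/\ell}$, so $\Phi_k$ is of order $k^{1/q}$. Also $W_k=O(k)$ by (13). Theorem 1 therefore gives $\sqrt{F_k}\,W_k^{\ell-1}\to0$, and the remainder in (11) is negligible. We obtain

$$I_+^\ell-I^\ell\le(2q\mu)^{1-\ell}|\Delta(\psi)|^\ell+o(1). \tag{21}$$

On steps with $W\ge K$, the error in (21) is eventually bounded by a quantity that tends to $0$ as $K\to\infty$, independently of the run.

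*Step 2: the upper bound.* Fix a large $K$ and put $Z=\max\{I,3K\}^\ell$. If $W<2K$, then $I_+\le3K$ by (8) and (13), so $Z_+\le Z$. If $W\ge2K$, then $\zeta=1$ and (21) applies. Sum over the steps, apply Lemma 8 to $|\Delta|^\ell$, and let $K\to\infty$. This gives

$$\limsup_{k\to\infty}W_k/k^{1/\ell}\le\omega.$$

Let $\omega'>\omega$ and $\delta_j=\log(F_j/F_{j+1})$. For fixed $K$ and $j\to\infty$, formula (9) gives

$$\omega'j^{1/\ell}\delta_j\ge\langle\bar a\rangle+\zeta_j\big(a_j-\langle\bar a\rangle\big)-C\zeta_j|r_j|-o(1).$$

When $\zeta_j=1$, this follows from $W_j\le\omega'j^{1/\ell}$. When $\zeta_j<1$, it holds because the left side is at least $cj^{1/\ell}/K$. By Lemma 8, the averages of $j^{1/\ell}\delta_j$ have lower limit at least $\langle\bar a\rangle/\omega$. Since $\sum_{j\le k}j^{-1/\ell}\sim qk^{1/q}$, summation by parts yields $\sum_{j\le k}\delta_j\ge(\Lambda+o(1))k^{1/q}$.

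*Step 3: attainment.* By Lemma 3, we can reach $W>8K$ with $K$ as large, and $F$ as small, as we wish. From then on, use the error $r^*$ if it gives $\Gamma\ge0$, and an exact step otherwise. These are strong Wolfe steps, and Lemma 4 keeps $W\ge2K$. Thus $\zeta=1$.

The resulting $\Gamma$ is the positive part of its value at $r^*$, so (21) holds with equality. If $K$ is large enough, Lemma 8 shows that $I_k^\ell$ grows at least linearly. Hence $W_k\to\infty$ and $r_k\to0$.

We may now apply Lemma 8 with arbitrarily large cutoffs. It gives $W_k\sim\omega k^{1/\ell}$ and shows that the averages of $a_j$ tend to $\langle\bar a\rangle$. By (9), $\omega j^{1/\ell}\delta_j=a_j+o(1)$. Summation by parts gives $\sum_{j\le k}\delta_j\sim\Lambda k^{1/q}$. □

## 5 Hybrid Algorithms and Comparisons

The hybrid rule (11) of [1] selects $\beta^{DY}$ when $g_{k+1}^Td_k<0$ and $|\beta^{DY}|\le\beta^{LCL}$. The first condition implies $\beta^{DY}>\beta^{LCL}$, so the rule as printed coincides with (4).

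A natural repair is to switch on the sign alone, which gives $\varphi(r)=\mu\max\{r,0\}$. For every $\mu>0$, both this method and (4) have $s<1/\mu$. By Lemma 1, both satisfy

$$g_k^Td_k\le-\frac\mu{1+\mu}\|g_k\|^2.$$

However, the repaired hybrid has $w_k=k$. Damping after a step that is too short is thus unnecessary for sufficient descent, but within the family (5) it is necessary for a guaranteed linear rate.

The table lists the order of $\log(1/f_k)$ on the slowest runs in $U$, under the assumptions of Theorem 2. Its entries follow from Theorems 1 and 2 by evaluating (6).

| Method | $\varphi(r)$ | Order of $\log(1/f_k)$ as $k\to\infty$ |
|---|---|---|
| Dai-Yuan | $0$ | $\log k$ |
| Hybrid, switched by sign | $\mu\max\{r,0\}$ | $\log k$ |
| Power damping, $q>1$ | $\mu\lvert r\rvert^q$ | $k^{1/q}$ |
| Liu-Cheng-Li, $\mu>0$ | $\mu\lvert r\rvert$ | $\mu k/(1+\mu)$ |

In the last row the constants do not depend on $\mu$. So the linear rate of (4) deteriorates in proportion to $\mu$ as $\mu\to0$, and taking $\mu$ larger than $1$ can improve its exponent by at most a factor depending on $f,\rho,\sigma$.

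These are worst-case statements over admissible stepsizes, and a particular line search routine may do better. We have not determined the exact constants for $n\ge3$, nor the lower bound for nonquadratic functions whose Hessian at $x^*$ has a repeated eigenvalue.
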